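# Wilson–Fisher without symmetry: weakly coupled long-range ferromagnets on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradde and Bialek argued that in a quartic model whose kernel $K$ has no symmetry, the eigenvalue density $\rho(\lambda)\propto\lambda^{\alpha-1}$ takes over the role of dimension, with a non-Gaussian fixed point for $\alpha<2$. We prove a nonperturbative version of this prediction for weak coupling, $\alpha$ close to 2, and $K=L^s$ with $s<1$, where $L$ is the Laplacian of a finite weighted network. We assume that a smooth cutoff at eigenvalue $\Lambda$ averages each variable with about $\Lambda^{-\alpha}$ others, as measured by both the largest weight and the entropy of the weights. No symmetry, self-similarity or metric is required. After one mass per site is tuned, the normalized fourth moment of every coarse-grained variable falls short of 3 by an amount that follows the one-loop flow up to constant factors, uniformly in the size of the system. This deficit vanishes as a power for $\alpha>2$, vanishes logarithmically at $\alpha=2$, and levels off at order $2-\alpha$ for $\alpha<2$.

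## I. Introduction

When we average many weakly dependent variables we expect a Gaussian result. Critical points are the famous exception, and the renormalization group (RG) explains why. The explanation is usually given on a lattice, where all sites look alike and scales are labeled by momentum. Most large systems to which we would like to apply it have neither property.

Bradde and Bialek [1] proposed to label scales by the eigenvalues of the quadratic kernel instead. For a density $\rho(\lambda)\propto\lambda^{\alpha-1}$, their one-loop calculation gives a running quartic coupling which, suitably normalized, obeys

$$\frac{d\ln\tilde g}{d\ln\Lambda}=\alpha-2+\tilde g. \tag{1}$$

For $\alpha<2$ this has an analog of the Wilson–Fisher fixed point [2]. They suggested looking for it in the fourth moments of coarse-grained variables.

The calculation drops higher orders, and it assumes that the fields vary slowly as functions of their index. Without a geometry it is not clear what the second assumption means. Without a symmetry, the mass and the coupling also become functions of the site, and nothing obviously stops different sites from drifting apart.

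Here we overcome these difficulties for a broad class of ferromagnetic kernels. Correlation inequalities control the higher orders, an entropy bound replaces slow variation, and a maximum principle holds the sites together.

## II. Some history

The expansion around the upper critical dimension for long-range interactions goes back to Ref [3]. Nonrigorous spectral RG schemes for networks appear in Ref [4], and the role of spectral dimension in universality is explored in Ref [5].

Non-Gaussian fixed points have been constructed rigorously for hierarchical models [6, 7] and for translation invariant long-range models [8]. The closest result to ours is that of Slade [9], who treats the fractional Laplacian on $\mathbb Z^d$, $d\le3$, and computes critical exponents to first order; see also Ref [10]. All such constructions that we know of use translation invariance or an exact hierarchy. On rough spaces, Chen and Yang [11] construct $\Phi^4$ measures where Wick ordering suffices, which is an ultraviolet problem and not a critical one. We obtain less than Slade about any one lattice, but we need no lattice.

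Several ideas below are borrowed. The flow equation and its majorization by trees are in the tradition of Ref [12]. Switching on a long-range interaction scale by scale follows Hutchcroft's approach to percolation [13], and related differential inequalities appear in Ref [14]. The signs of cumulants come from Refs [15, 16]. The use of entropy to get regularity in disordered media follows Ref [17].

## III. Spectra, entropies and effective dimensions

Let $L$ be the Laplacian of a connected weighted network on $N$ sites. Thus $L$ is symmetric, with nonpositive off-diagonal entries and zero row sums. For $0<s<1$ the kernel $K=L^s$ is again a network Laplacian. We study

$$P(\phi)=\frac1Z\exp\Big[-\frac12\sum_{x,y}\phi_xK_{xy}\phi_y-\frac12\sum_x\nu_x\phi_x^2-\frac1{4!}\sum_xg_x\phi_x^4\Big]. \tag{2}$$

We coarse grain by smoothly suppressing the modes of $K$ with eigenvalue above $\Lambda$:

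$$\phi^\Lambda=W_\Lambda\phi,\qquad W_\Lambda=\big[1+(K/\Lambda)^{1/s}\big]^{-2}.$$

Each row of $W_\Lambda$ is a probability distribution. Let $S_x(\Lambda)$ be the Shannon entropy of row $x$. Our assumption is that, for all $x$,

$$W_\Lambda(x,x)\le b\Lambda^\alpha\quad(m\le\Lambda\le1),\qquad S_x(\Lambda)\le\ln(b\Lambda^{-\alpha})\quad(0<\Lambda\le1). \tag{3}$$

The lower limit $m$ allows for the finite size of the network.

The first condition bounds the fraction of eigenvalues below $\Lambda$ by $4b\Lambda^\alpha$. The second gives $W_\Lambda^2(x,x)\ge\Lambda^\alpha/b$, a matching lower bound on the smoothed count. So $\alpha$ is the spectral exponent of Ref [1].

Write $\alpha=2-\epsilon$. The solution of Eq (1) with $\tilde g(1)=g$ is

$$\tilde g(\Lambda)=\Big[\frac{\Lambda^\epsilon}{g}+\frac{1-\Lambda^\epsilon}{\epsilon}\Big]^{-1},$$

where the last fraction means $\ln(1/\Lambda)$ if $\epsilon=0$.

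**Theorem.** *For every $b\ge2$ there are $\delta_0>0$ and $C<\infty$ with the following property. Suppose that $1/b\le s\le1-1/b$, that $0<m\le1$, and that Eq (3) holds. Suppose also that $g/b\le g_x\le bg$, with $g>0$ and $g+|\epsilon|\le\delta_0$. Then there are masses with $|\nu_x|\le C(m+g)$ such that, for every site $x$ and every $m\le\Lambda\le1$,*

$$C^{-1}\Lambda^{\alpha-1}\le\langle(\phi_x^\Lambda)^2\rangle\le C\Lambda^{\alpha-1},\qquad C^{-1}\tilde g(\Lambda)\le3-\frac{\langle(\phi^\Lambda_x)^4\rangle}{\langle(\phi^\Lambda_x)^2\rangle^2}\le C\tilde g(\Lambda). \tag{4}$$

The constants do not depend on $N$, $m$, $g$ or $\epsilon$. For $\epsilon>0$, the coupling $\tilde g$ is within a factor of two of $\epsilon$ once $\Lambda^\epsilon\le\min(1/2,g/\epsilon)$. The fourth moment therefore stays on a non-Gaussian plateau over all remaining scales, however small the bare coupling.

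Now take a sequence of networks with $b,g,\epsilon$ fixed and $m\le\Lambda\to0$. For positive linear combinations of these variables, Newman's inequalities [18] bound the moments by Gaussian ones, and show that a vanishing fourth cumulant forces a Gaussian limit. So the standardized $\phi_x^\Lambda$ converges to a Gaussian if $\epsilon\le0$. If $\epsilon>0$ it has subsequential limits, and none is Gaussian.

There are many examples. Suppose that:

- balls of radius $r\ge1$ in some metric contain $O(r^{d_f})$ sites;
- the walk $e^{-tL}$ has mean displacement $O(t^{1/d_w})$ for $t\ge1$;
- $e^{-tL}(x,x)=O(t^{-d/2})$ for $1\le t\le m^{-1/s}$, with $d=2d_f/d_w<4$.

Since $W_\Lambda=\int_0^\infty te^{-t}\exp(-t\Lambda^{-1/s}L)\,dt$, Eq (3) then holds with $\alpha=d/2s$. For the entropy, note that a distribution at mean distance $\ell\ge1$ from a point has entropy at most $d_f\ln\ell+O(1)$. Such bounds are standard for tori of dimension at most three with arbitrary conductances between two positive constants [19], and for Sierpiński gaskets and carpets [20].

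The next four sections prove the theorem.

## IV. Can the flow equations be closed?

Put $\delta=g+|\epsilon|$. Constants $c,C$ depend only on $b$. We will fix a large constant $A$, then a large constant $T$, and take $\delta$ small last. The constant in $O(\cdot)$ may depend on $b$ and $A$. The symbol $o(1)$ denotes a quantity that vanishes with $\delta$ at fixed $b,A,T$, uniformly in everything else.

We write $(f,f')$ for the scalar product, $|f|_1$ and $|f|_2$ for the $\ell^1$ and $\ell^2$ norms, $e_x$ for a unit vector, and $\preceq$ for the order of quadratic forms. For an array $U$, let $\|U\|$ be the largest value of $\sum|U|$ when one index is fixed and the others are summed. For a vector this is the sup norm.

### Filters

For $k>0$ define

$$H_k=k^{-1/s}L,\quad R_k=(1+H_k)^{-1},\quad W_k=R_k^2,\quad Q_k=R_k^4,\quad q_k=\min(k,1)^\alpha .$$

The matrices $R,W,Q$ are positive definite and doubly stochastic. For $k\le j$ and $a=(k/j)^{1/s}$,

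$$R_k=R_j\big[a+(1-a)R_k\big],\qquad(1-R_j)R_k=a(1-R_k)R_j. \tag{5}$$

So a coarser filter is a finer one followed by an average. It follows that $S_x(k)\le\ln(b/q_k)$ for all $k>0$, and that the entries of $W_k$ and $Q_k$ are at most $bq_k$ for all $k\ge m$.

Let $K_k=\int_k^\infty(1-Q_j)\,dj$. By scaling, $K_0$ is a constant multiple of $K$. After rescaling $\phi$ and enlarging $b$, we may take $K_0$ as the kernel in Eq (2). Write $\nu=m+\mu$ and $\kappa=\kappa_k=k+m$.

The *model at scale $k$* has quadratic form $K_k+\kappa+\mu$. Lowering $k$ by $dk$ adds the ferromagnetic coupling $Q_k\,dk$, and $k=0$ gives Eq (2).

The normalized free covariance is $p_k=\kappa(K_k+\kappa)^{-1}$. Free propagation between scales $k\le j$ is given by

$$V_{kj}=p_kp_j^{-1}=\frac{\kappa_k}{\kappa_j}+p_k\bar Q,\qquad\bar Q=\frac1{\kappa_j}\int_k^jQ_i\,di .$$

Both $p$ and $V$ are doubly stochastic. Integrating $\|(1-Q_i)R_k\|\le8(k/i)^{1/s}$ and $1-Q_i\preceq4H_i$ gives

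$$\|K_jR_k\|\le Cja,\quad\|(1-p_j)R_k\|\le Ca,\quad K_j\preceq CjH_j,\quad\|(V_{kj}-p_k)R_k\|\le Ck/j, \tag{6}$$

the last for $k\ge m$.

For an array with $r$ indices, define the smoothed norm $\|U\|_k=\|R_k^{\otimes r}U\|$. By Eq (5) and the factorization $Q=RWR$, it has these properties:

- It does not increase when $k$ decreases, or when a doubly stochastic function of $L$ acts on an index.
- Joining $U$ and $U'$ through $Q_k$ gives norm at most $\|U\|_k\|U'\|_k$.
- For $k\ge m$, contracting two indices of $U$ with $Q_k$ gives norm at most $bq_k\|U\|_k$.
- If $U\ge0$ is symmetric, then $\|U\|_k=\|U(\cdot,1,\dots,1)\|_k$.

### Cumulants

In the model at scale $k$, set

$$U_n(x_1,\dots,x_{2n+2})=(-1)^n\kappa^{3n+1}\langle\phi_{x_1}\cdots\phi_{x_{2n+2}}\rangle_c .$$

We use the following known result. For a ferromagnetic Ising model in zero field, $(-1)^n$ times a cumulant of order $2n+2$ is nonnegative [15] and nondecreasing in every coupling [16]. Repeated sites are allowed. By the approximation of Ref [21], the same holds for $\phi^4$ ferromagnets, where lowering a mass counts as raising a coupling. Thus $U_n\ge0$, and $\kappa^{-3n-1}U_n$ grows as $k$ decreases.

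The cumulant generating function $\mathcal W$ obeys $-\partial_k\mathcal W=\frac12\sum Q_{xy}(\partial_x\mathcal W\partial_y\mathcal W+\partial_x\partial_y\mathcal W)$, up to a constant. With a dot for $-\kappa\,\partial_k$, this gives

$$\dot U_n=\sum U_r\,Q\,U_{n-r}-(3n+1)U_n-\tfrac12\kappa^{-2}U_{n+1}(\cdots,Q). \tag{7}$$

The sum is over unordered splittings of the indices into two sets of odd size. In the last term two indices are contracted with $Q$. That term has a definite sign, so we can drop it in upper bounds. This closes the hierarchy.

As $k\to\infty$ at fixed $N$ and $\mu$, the field $\kappa^{1/2}\phi$ has quartic coupling $g_x/\kappa^2$ and quadratic form $1+(K_k+\mu)/\kappa$. Finite-dimensional perturbation theory shows that each $U_n$ stays bounded, that $U_0\to1$, and that $U_1\to\operatorname{diag}(g_x)$. Entries of $U_0$ and $U_1$ with unequal indices vanish when $K_k$ is replaced by zero, so they are at most an $N$-dependent constant times $k^{-1/s}$.

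We abbreviate

$$P=U_0,\quad B=U_1(\cdot,\cdot,1,1),\quad h_0=P1=1+\omega,\quad h_1=B1,\quad\gamma_k=R_kh_1 .$$

Here $\omega$ measures the local distance from criticality, and $\gamma_k(x)$ is the local coupling. Their expected sizes are $v_k$ and $u_k$, where

$$v_k=\tilde g(k),\ \ u_k=k^\epsilon v_k\quad(k\le1),\qquad v_k=g/k,\ \ u_k=g\quad(k\ge1).$$

Note that $\kappa^{-2}q\,u\le v\le\delta$. For $k\le1$ we have $1/u_k=1/g+\int_k^1j^{-\epsilon}dj/j$, and the derivatives of $\ln u$ and $\ln v$ with respect to $\ln k$ are at most $2\delta$ in size.

Until the masses are chosen in Section VI, we assume that for some $k_0\ge m$,

$$u_k/A\le\gamma_k(x)\le Au_k,\qquad\|\omega_k\|_k\le A^2v_k\qquad\text{for all }x\text{ and all }k\ge k_0. \tag{8}$$

Lemmas 2, 4, 5 and 6 concern scales at least $k_0$.

### Sizes and ranges

At scale $k$, let $|f|_+^2=(f,(1+H)f)$. For a matrix $M\ge0$, let $[M]_k$ be the best constant in

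$$\sum_{y,z}M(y,z)(f_y-f_z)^2\le[M]_k\,(f,H_kf).$$

This measures the range of $M$ without using a metric.

**Lemma 1.** *Let $h\ge0$, and let $\omega\ge-1$ with $\|\omega\|_k\le1$. Then*

(a) $\sum hf^2\le\|h\|_k|f|_+^2$;

(b) $[\operatorname{diag}(h)R_k]_k\le4\|h\|_k$;

(c) $\big|\sum\omega f^2\big|\le C\|\omega\|_k^{1/2}|f|_+^2$.

*Proof.* The best constant in (a) is the spectral radius of $R\operatorname{diag}(h)$, which is at most $\|Rh\|$.

Let $J(y,z)=-H(y,z)$ for $y\ne z$, and let

$$\Gamma(f)(y)=\tfrac12\sum_zJ(y,z)(f_y-f_z)^2,\qquad\text{so that}\qquad\Gamma(f)=fHf-\tfrac12H(f^2).$$

For (b), put $\bar f=Rf$. The sum to be bounded is $\sum h[(f-\bar f)^2+R(f^2)-\bar f^2]$, and

$$R(f^2)-\bar f^2=R\big[(f-\bar f)^2+2\Gamma(\bar f)\big].$$

The first term contributes at most $\|h\|_k(f,Hf)$ by (a). Moving $R$ onto $h$ bounds the rest by $3\|h\|_k(f,Hf)$.

For (c), put $\bar\omega=R\omega$. Since $|\omega|\le\omega+2$, the formula for $\Gamma$ gives $\|\Gamma(\bar\omega)\|_k\le4\|\bar\omega\|$. Now $\sum\omega f^2=\sum\bar\omega f^2+(f^2,H\bar\omega)$. By Cauchy–Schwarz, the last term is at most $2(f,Hf)^{1/2}[\sum f^2\Gamma(\bar\omega)]^{1/2}$ in size. Apply (a). ∎

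Two consequences will be useful. By (a), a symmetric $M\ge0$ satisfies $|(f,Mf')|\le\|M\|_k|f|_+|f'|_+$. By splitting $Q$ into four steps of $R$ and using (b), the matrix $h(y)Q(y,z)h'(z)$ has $[\,\cdot\,]_k\le C\|h\|_k\|h'\|_k$.

**Lemma 2.** *We have $\|U_n\|_k=O(u_k^n)$ for $n\le3$. Also $[P]_k=O(1)$ and $[B]_k=O(u_k)$.*

*Proof.* By Eq (8), $\|U_0\|_k\le1+o(1)$ and $\|U_1\|_k\le Au$. For $n=2$ and then $n=3$, dropping the last term of Eq (7) shows that $X=\|U_n\|_k$ obeys

$$\dot X\le(1-n+o(1))X+O(u^n),$$

in the sense of upper derivatives. Since $X$ is bounded as $k\to\infty$ and $u$ varies slowly, Gronwall's inequality gives $X=O(u^n)$.

Next, $\dot P\le PQP-P$ entrywise. Along a path $x,y,z,x'$ weighted by $PQP$, write $f_x-f_{x'}=d_1+d_2+d_3$ for the three increments, and use

$$(d_1+d_2+d_3)^2\le(1+\eta)(d_1+d_3)^2+(1+1/\eta)d_2^2 .$$

The cross term $d_1d_3$ sums to $-(\zeta,Q\zeta)\le0$, where $\zeta_y=\sum_xP(x,y)(f_x-f_y)$. Each of $d_1^2$ and $d_3^2$ contributes at most $\|Qh_0\|\,[P]_k(f,Hf)$, and $d_2^2$ contributes $O(1)(f,Hf)$. The growth of $H_k$ supplies a decay rate of at least $1/s$. So $X=[P]_k$ obeys

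$$\dot X\le(1+2\eta-1/s+o(1))X+O(1/\eta).$$

Because $s<1$, the rate is negative for a small fixed $\eta$. Since $X$ is bounded as $k\to\infty$, we get $X=O(1)$.

Finally, $\dot B\le PQB+BQP-(2-o(1))B$. Give the squared increment along $B$ the weight $5/4$, and bound the other two increments as before. Then $X=[B]_k$ obeys $\dot X\le(\frac12-1/s+o(1))X+O(u)$. ∎

## V. What replaces locality?

The entropy bound says that the filter varies slowly across any matrix of short range. Let $w_y$ denote row $y$ of $W_k$.

**Lemma 3.** *Let $k\ge m$. Suppose that $M\ge0$, and that its vectors of row and column sums have $\|\cdot\|_k\le1$. Then for every $x$,*

$$\sum_{y,z}M(y,z)\Big(|w_x(y)-w_x(z)|+w_x(y)\,|w_y-w_z|_1\Big)\le C[M]_k^{1/2}.$$

*Proof.* Since $HW=R-W$,

$$(Hw_y,\ln w_y)=(Re_y,\ln w_y)+S_y\le2\ln b .$$

With $(\sqrt t-\sqrt{t'})^2\le(t-t')\ln(t/t')$, this gives $\sum_{y,z} J(y,z)\big(\sqrt{w_x(y)}-\sqrt{w_x(z)}\big)^2\le C$.

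Relative entropy bounds squared Hellinger distance, so

$$\big|\sqrt{w_y}-\sqrt{w_z}\big|_2^2\le S_y-S_z+(w_y-w_z,\ln w_y).$$

Summing against $J(y,z)$ over $z$ gives at most $(HS)_y+2\ln b$. The average of this over $w_x(y)$ is bounded, because $WHS=(R-W)S$ and $|S_y+\ln q_k|\le\ln b$.

Hence the vector-valued function $\Phi(y)=\sqrt{w_x(y)\,w_y}$ satisfies $\sum J(y,z)|\Phi(y)-\Phi(z)|_2^2\le C$. Applying the definition of $[M]_k$ to each component gives $\sum M(y,z)|\Phi(y)-\Phi(z)|_2^2\le C[M]_k$.

The bracket in the lemma is at most

$$3\,|\Phi(y)^2-\Phi(z)^2|_1\le3\,|\Phi(y)-\Phi(z)|_2\Big(\sqrt{w_x(y)}+\sqrt{w_x(z)}\Big).$$

Cauchy–Schwarz and the assumption on row and column sums finish the proof. ∎

Next we show that the smoothed covariance is close to the free one.

**Lemma 4.** $\|P_k-p_k\|_k=o(1)$.

*Proof.* We first prove the estimate for quadratic forms. Let $|f|_+,|f'|_+\le1$ at scale $k$. Fix $\rho\in(0,1)$ and choose $j$ with $\kappa_k/\kappa_j=\rho$. In this proof $o(1)$ is taken at fixed $\rho$. The norms $|\cdot|_+$ at scales in $[k,j]$ are then equivalent.

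Write $\dot P=PQP-P-E$, where $E\ge0$ and $\|E_i\|_i=O(v_i)$. Solve the adjoint equation

$$\kappa_i\,\partial_iF_i=(Q_iP_i-1)F_i \tag{9}$$

with $F_k=f$. By Lemma 1(a), $|F_i|_+$ is bounded on $[k,j]$ in terms of $\rho$. Direct differentiation gives

$$\kappa_i\,\partial_i(P_iF_i)=E_iF_i,\qquad\partial_i\big[\kappa_i\big(F_i,(P_i-p_i)V_{ki}f'\big)\big]=(F_i,E_iV_{ki}f'). \tag{10}$$

Put $\xi=P_jF_j$. The first identity shows that $P_iF_i=\xi+o(1)$ in the norm dual to $|\cdot|_+$. In particular $\xi=P_kf+o(1)$, so $(f,\xi)$ and $(\bar Qf,\xi)$ are $O(1)$. Integrating Eq (9) gives

$$F_j=\rho f+\bar Q\xi+o(1)\quad\text{in }|\cdot|_+ .$$

Since $P_j\preceq\operatorname{diag}(1+\omega_j)$, Lemma 1(c) gives $(F_j,\xi)\le|F_j|_2^2+o(1)$. Substituting for $F_j$ yields $(\xi,\bar Q(1-\bar Q)\xi)\le O(\rho)+o(1)$. Now $\bar Q\preceq R_j$, so $H_j\bar Q\preceq1-\bar Q$. Therefore

$$(F_j,H_jF_j)\le O(\rho)+o(1).$$

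The matrix $P_j-p_j$ is $\operatorname{diag}(\omega_j)$ plus a difference of two network Laplacians. Both are $\preceq O(1)H_j$, by Lemma 2 and Eq (6). Also $(V_{kj}f',H_jV_{kj}f')\le\rho^{1/s}$. The second identity in Eq (10), with Lemma 1(c), now gives

$$|(f,(P_k-p_k)f')|\le O\big(\rho^{-1}\rho^{1/2}\rho^{1/2s}\big)+o(1).$$

The exponent of $\rho$ is positive and $\rho$ is arbitrary. So the left side is $o(1)$, uniformly in $f,f'$.

To pass to $\ell^1$, compare the nonnegative vectors $Y=RpRe_x$ and $Y'=RPRe_x$ at scale $k$. Their masses are $1$ and $1+o(1)$, so it suffices to bound $\sum(Y-Y')_+$. Fix $\eta\in(0,1)$.

Put $l=\eta^sk$. The vector $W_le_x$ has entries at most $bq_k$ and entropy at most $\ln(b/q_l)$. By Markov's inequality applied to $\ln(bq_k/W_le_x)$, a set of at most $C_\eta/q_k$ sites carries all but $\eta$ of its mass. By Eqs (5) and (6), $|W_lY-W_le_x|_1\le C\eta$. A doubly stochastic matrix cannot concentrate a distribution, so some set $\Omega$ of the same size carries all but $C\eta$ of the mass of $Y$.

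Now put $j=\eta^{-s}k$ and $f=(1-\eta)R_jR_ke_x$. By Eq (5), $R_ke_x-f$ is nonnegative and has mass $\eta$. Moreover $|f|_+^2\le W_j(x,x)\le C_\eta q_k$. By the quadratic form estimate,

$$\sum(Y-Y')_+\le C\eta+|\Omega|^{1/2}\,|R(P-p)f|_2\le C\eta+C_\eta\,o(1).$$

Since $\eta$ is arbitrary, we are done. ∎

Seen from a much coarser scale, the cumulants are therefore tree diagrams with local vertices.

**Lemma 5.** *Let $e^{-T}k'\le j\le k'$. Put $\gamma=\gamma_{k'}$, $u=u_{k'}$ and $p=p_j$. Then*

$$U_1\approx\sum_z\gamma(z)\,(pe_z)^{\otimes4},\qquad U_2\approx\sum_{\rm splittings}\ \sum_{z,z'}\gamma(z)p(z,z')\gamma(z')\,(pe_z)^{\otimes3}\otimes(pe_{z'})^{\otimes3}$$

*at scale $j$, where the sum is over the ten splittings of six indices into two triples. The errors in $\|\cdot\|_j$ are $u^n[O((j/k')^{1/4})+o(1)]$ for $n=1,2$.*

*Proof.* By Lemmas 2 and 4, Eq (7) for $U_1$ says that $pQ-1$ acts on each index, up to an error $u\,o(1)$. Thus $U_1(j)=V_{jk'}^{\otimes4}U_1(k')+u\,o(1)$.

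We claim that $X=U_1(k')-\operatorname{diag}\gamma$ has $\|X\|_j=O(u(j/k')^{1/4})$. Let $i=\sqrt{jk'}$. By Eq (5),

$$\|X\|_j\le\|W_i^{\otimes4}X\|+O\big(u(j/i)^{1/s}\big).$$

To bound the first term, move the last three indices of $U_1(k')$ onto the first, which produces $\operatorname{diag}h_1$. Then move all four together by one step of $R_{k'}$, which produces $\operatorname{diag}\gamma$. Lemma 3 at scale $i$ bounds the cost of these moves, with $M$ proportional to $B$ and to $\operatorname{diag}(h_1)R_{k'}$ respectively. By Lemmas 1 and 2, both matrices have $[\,\cdot\,]_i=O(u(i/k')^{1/s})$, and their row and column sums have norm $O(u)$. The cost is $O(u(i/k')^{1/2s})$, which proves the claim. Eq (6) then lets us replace $V_{jk'}$ by $p_j$.

In the same way,

$$U_2(j)=\frac{\kappa_j}{\kappa_{k'}}V_{jk'}^{\otimes6}U_2(k')+\int_j^{k'}\frac{\kappa_j\,di}{\kappa_i^2}\,V_{ji}^{\otimes6}\sum U_1(i)\,Q_i\,U_1(i)+u^2o(1).$$

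The first term is $O(u^2j/k')$. Insert the formula for $U_1$ into the second, where its errors integrate to the stated size. The external lines become $V_{ji}p_i=p_j$. The internal line becomes

$$\kappa_j\int_j^{k'}p_iQ_ip_i\,\frac{di}{\kappa_i^2}=p_j-\frac{\kappa_j}{\kappa_{k'}}\,p_{k'} ,$$

whose last term again costs $O(u^2j/k')$. ∎

## VI. Can we reach the fixed point?

The local coupling need not be nearly constant across the network. We follow instead its maximum $\gamma_k^+$ and its minimum $\gamma_k^-$.

**Lemma 6.** *If $T$ is large and $\delta$ is small, then $g/2b\le\gamma_k\le2bg$ for $k\ge e^{-T}$. If $k'=e^Tk\le1$, then*

$$\frac1{\gamma_k^+}\ge\frac1{\gamma_{k'}^+}+cTk^{-\epsilon},\qquad\frac1{\gamma_k^-}\le\frac1{\gamma_{k'}^-}+CTk^{-\epsilon}. \tag{11}$$

*The constants $c,C$ do not depend on $A$.*

*Proof.* Put $\theta_n=\frac12\kappa^{-2}U_{n+1}(\cdot,1,\dots,1,Q)$, so that $\|\theta_n\|_k=O(u^nv)$ for $n=0,1$. Eq (7) gives

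$$\dot\omega=PQ\omega-\theta_0,\qquad\dot h_1=(PQ-1)h_1+3BQ\omega-\theta_1. \tag{12}$$

Solve Eq (9) with $F_k=R_ke_x$. By Eq (5), $F_j=R_j\tilde F_j$ with $\tilde F_j\ge0$. The mass $(F,1)$ has dot derivative $-(F,\omega)$, so $|\tilde F_j|_1=1+o(1)$.

Let $\gamma^*$ be either $\gamma^+_{k'}$ or $\gamma^-_{k'}$. By Eq (12), the dot derivative of $\big(F,h_1-\gamma^*(1+4\omega)\big)$ is exactly

$$I=3\big[(F,BQ\omega)-\gamma^*(F,\omega)\big]-(F,\theta_1-4\gamma^*\theta_0).$$

Integrating,

$$\gamma_k(x)-\gamma^*=(\tilde F_{k'},\gamma_{k'}-\gamma^*)+\int_k^{k'}I_j\,\frac{dj}{\kappa_j}+O(uv). \tag{13}$$

We always have $I=O(uv)$. For $k\ge e^{-T}$ we have $\int_k^\infty v_j\,dj/j=o(1)$, so we can let $k'\to\infty$ in Eq (13). This proves the first claim.

Now take $k'=e^Tk\le1$. Put $\gamma=\gamma_{k'}$ and $\Delta=(\tilde F_{k'},|\gamma-\gamma^*|)$. The first term on the right of Eq (13) is $-\Delta$ when $\gamma^*$ is the maximum, and $+\Delta$ when it is the minimum.

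By Lemma 4, $\tilde F_j$ is within $o(1)$ in $\ell^1$ of its free value $R_j^{-1}V_{kj}R_ke_x$. By Eqs (5) and (6), that value is within $Ck/j$ of $\pi=p_kR_ke_x$. The matrices $R_j$ and $p_j$ each move $\pi$ by at most $Ck/j$. Hence any fixed product of them, applied to $\tilde F_j$, equals

$$\pi+O(k/j)+o(1)\quad\text{in }\ell^1. \tag{14}$$

At scale $j$, let $\tau(z)=(pQp)(z,z)$. Lemma 5 gives

$$(F,BQ\omega)\approx(pF,\gamma\,pQ\omega),\qquad2\kappa^2(F,\theta_0)\approx(pF,\gamma\tau),$$

$$2\kappa^2(F,\theta_1)\approx3\big(pF,\gamma\,p(\gamma\tau)\big)+(pF,\gamma\tau\,p\gamma)+6\sum_{z,z'}(pF)(z)\,\gamma(z)\,p(z,z')\,(pQp)(z,z')\,\gamma(z').$$

Replace every $\gamma$ by $\gamma^*$. This changes $I$ by $O(v)\,(pF+p^2F,|\gamma-\gamma^*|)$. By Eq (14), the change is $O(v\Delta)+uv[O(k/j)+o(1)]$.

After the replacement, Eq (14) shows that the bracket in $I$ cancels to the same accuracy. So do the terms containing $\tau$, since $3+1-4=0$. What remains is

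$$I_j=-3\gamma^{*2}\kappa^{-2}\sum_z(pF)(z)\,(p^3Q)(z,z)+O(v\Delta)+uv\Big[O\Big(\frac kj+\big(\tfrac j{k'}\big)^{1/4}\Big)+o(1)\Big]. \tag{15}$$

We have $cq\le(p^3Q)(z,z)\le bq$. For the lower bound, Eq (6) gives $p\succeq cR$, so $p^3Q\succeq cR^8$. Hölder's inequality for the spectral measure at $z$ gives $R^4(z,z)^3\le R^2(z,z)^2R^8(z,z)$. Finally $R^4(z,z)=|w_z|_2^2\ge e^{-S_z}\ge q/b$ and $R^2(z,z)\le bq$.

So the first term of Eq (15) integrates to a number between $-C\gamma^{*2}Tk^{-\epsilon}$ and $-c\gamma^{*2}Tk^{-\epsilon}$. The second integrates to at most $\Delta$ in size, and is absorbed by the first term of Eq (13). The rest contributes $O(uv)$. This is negligible for large $T$, because $\gamma^{*2}k^{-\epsilon}\ge cuv/A^2$. Therefore

$$\gamma^-_{k'}-C(\gamma^-_{k'})^2Tk^{-\epsilon}\le\gamma_k(x)\le\gamma^+_{k'}-c(\gamma^+_{k'})^2Tk^{-\epsilon}.$$

Taking reciprocals gives Eq (11). ∎

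Since $2\kappa^{-3}p^3Q=-\partial_k(K_k+\kappa)^{-2}$, the main term in Eq (15) is a local form of the one-loop term of Ref [1], with the same coefficient $3/2$.

### Choosing the masses

It remains to find $\mu$ for which Eq (8) holds with $k_0=m$. For any $\mu$, define

$$\vartheta=\theta_0-(P-p)Q\omega,\qquad r_k=(K_k+\kappa)\,\omega_k .$$

Eq (12) becomes $\partial_kr_k=p_k^{-1}\vartheta_k$.

Suppose first that $k\ge1$ and $\|\mu\|\le\sqrt g$. Integration by parts in the model at scale $k$ gives

$$r_k(x)=-\mu_xh_0(x)-\frac{\kappa g_x}6\sum_y\langle\phi_x^3\phi_y\rangle .$$

Griffiths' inequality and $U_1\ge0$ give $0\le\langle\phi_x^3\phi_y\rangle\le3\langle\phi_x^2\rangle\langle\phi_x\phi_y\rangle$. Evaluating at a maximum of $h_0$ shows that $h_0\le2$. It follows that

$$\|\omega_k\|\le C(\|\mu\|+g)/k,\qquad\|r_k+\mu\|\le Cg\qquad(k\ge1). \tag{16}$$

For $m\le j\le1$, define the truncation $\hat\vartheta_j=\vartheta_j\min(1,bAv_j/\|\vartheta_j\|_j)$. Consider the continuous map

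$$\mu\longmapsto\mu+r_1-\int_m^1p_j^{-1}W_j\hat\vartheta_j\,dj$$

on the ball $\|\mu\|\le\sqrt g$. By Eq (6), $\|p_j^{-1}R_j\|\le C$. With Eq (16), the image has norm at most $CAg\le\sqrt g$. Brouwer's theorem gives a fixed point, and this is our choice of $\mu$.

For this choice, Eq (8) holds at large $k$ if $A$ is large. Let $k_0\ge m$ be the smallest scale down to which it holds. By Lemma 4,

$$\|\vartheta_j\|_j\le\tfrac12bAv_j+o(1)A^2v_j\qquad(j\ge k_0),$$

so the truncation is inactive there. For $k_0\le k\le1$, the fixed point equation then gives

$$\kappa_k\omega_k=\int_m^kp_kp_j^{-1}W_j\hat\vartheta_j\,dj-\int_k^1V_{kj}(1-W_j)\vartheta_j\,dj .$$

By Eq (5), the slow variation of $v$, and $s<1$,

$$\|\omega_k\|_k\le\frac{CA}k\Big[\int_m^kv_j\,dj+\int_k^1(k/j)^{1/s}v_j\,dj\Big]\le CAv_k .$$

For $k\ge1$ the same bound follows from Eq (16).

Summing Eq (11) over successive blocks, starting from the first claim of Lemma 6, gives $cu_k\le\gamma_k\le Cu_k$ for $k\ge k_0$.

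None of the constants $c,C$ depends on $A$. If $A$ is large in terms of $b$, all the inequalities in Eq (8) are therefore strict at $k_0$. By continuity, $k_0=m$.

## VII. What would we measure?

We now pass from the auxiliary models to the moments of Eq (2). From here on $A$ and $T$ are fixed in terms of $b$. Let $w=W_\Lambda e_x$, $q=\Lambda^\alpha$ and $u=u_\Lambda$. We will show that the variance of $(w,\phi)$ is comparable to $q/\Lambda$, and that minus its fourth cumulant is comparable to $uq^3/\Lambda^4$. Since $uq/\Lambda^2=\tilde g(\Lambda)$, this proves Eq (4).

### Lower bounds

By monotonicity of cumulants, it suffices to work in the model at scale $k=\Lambda/\eta$, with $\eta$ a small constant. Make the two moves in the proof of Lemma 5, and apply Lemma 3 at scale $\Lambda$. Since $\|w\|\le bq$,

$$\big|U_1(w,w,w,w)-(\gamma_k,w^4)\big|\le Cu_kq^3\eta^{1/2s},\qquad\big|(w,Pw)-(R_kh_0,w^2)\big|\le Cq\,\eta^{1/2s}.$$

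Jensen's inequality gives $\sum w^n\ge e^{-(n-1)S_x}\ge(q/b)^{n-1}$. By Eq (8), the main terms dominate for small $\eta$. As $\kappa_k$ and $u_k$ are comparable to $\Lambda$ and $u$, both lower bounds follow.

### Upper bounds

Let $G_k=P_k/\kappa$ be the covariance at scale $k$. Put $\chi_k=G_k1$ and $\bar\chi_k=\|\chi_k\|_{\max(k,m)}$. For $k\ge m$ we have $\bar\chi_k\le(1+o(1))/\kappa$. For $k\le m$, Eq (7) gives $-\partial_k\bar\chi\le\bar\chi^2$, and hence $\bar\chi_k\le2/m$. Thus, for $0\le k\le\Lambda$,

$$\mathcal A_k:=\exp\int_k^\Lambda\bar\chi_j\,dj\le C(\Lambda/\kappa_k)^{1.1}.$$

Since $-\partial_k\chi\le\bar\chi\,\chi$ entrywise, we have $(w,\chi_k)\le C\mathcal A_k/\Lambda$. The entries of $Q_k$ are at most $C\kappa^\alpha$. By Eq (7), the variance is at most

$$(w,G_\Lambda w)+\int_0^\Lambda(G_kw,Q_kG_kw)\,dk\le\frac{Cq}\Lambda+\frac C{\Lambda^2}\int_0^\Lambda\kappa^\alpha\mathcal A_k^2\,dk\le\frac{Cq}\Lambda .$$

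For the fourth cumulant, solve $\partial_k\psi=Q_kG_k\psi$ with $\psi_0=w$. By Eq (7) and $U_2\ge0$, the quantity $\kappa^{-4}U_1(\psi,\psi,\psi,\psi)$ increases with $k$. Its value at $k=0$ is minus the fourth cumulant. By Hölder's inequality, its value at $k=\Lambda$ is at most $\Lambda^{-4}(h_1,\psi_\Lambda^4)$.

Write $\psi_\Lambda=w+\int_0^\Lambda\zeta^{(k)}dk$, where $\zeta^{(k)}$ is $Q_kG_kw$ evolved from $k$ to $\Lambda$ by the same equation. At each intermediate scale $j$, this vector is $R_{\max(j,m)}$ applied to a nonnegative vector. So its sup norm and its mass both grow at rate at most $\bar\chi_j$, and

$$\|\zeta^{(k)}\|\le C\kappa_k^\alpha\mathcal A_k^2/\Lambda,\qquad(h_1,\zeta^{(k)})\le Cu\,\mathcal A_k^2/\Lambda .$$

Also $(h_1,w^4)\le Cuq^3$. Minkowski's inequality gives

$$(h_1,\psi_\Lambda^4)^{1/4}\le Cu^{1/4}\Big[q^{3/4}+\frac1\Lambda\int_0^\Lambda\kappa^{3\alpha/4}\mathcal A_k^2\,dk\Big]\le Cu^{1/4}q^{3/4},$$

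because $3\alpha/4-2.2>-1$. This completes the proof of the theorem. ∎

## VIII. Short of a conclusion

Within this class of models, the eigenvalue density decides whether coarse graining leads to a Gaussian. The boundary is exactly $\alpha=2$, and Eq (1) describes the approach to the limit at every site, up to constant factors. Of the geometry of the network we used only the count, in Eq (3), of how many variables the filter averages.

We have used the words "fixed point" loosely. The theorem traps the fourth moment between two constant multiples of the one-loop solution. It does not show convergence to a single distribution, and our assumptions allow the network to look different at every scale. We have not computed critical exponents such as that of the susceptibility.

The masses are allowed to depend on the site, and we have shown only that a suitable choice exists. Our cutoff is smooth, and it acts on the modes of $K$, as in the theoretical part of Ref [1]. A sharp cutoff on the principal components of the measured covariance is not covered. Neither are strong coupling, $\alpha$ far from 2, the short-range case $s=1$, or couplings of both signs.

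Finally, the plateau found here lies below the Gaussian value of 3, while the one reported for the retina in Ref [1] lies above it. If that observation reflects a fixed point, the mechanism established here does not by itself account for it.
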